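# A short proof of the abstract convexity of extended real valued increasing and radiant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real vector space ordered by a pointed convex cone $S$. Mohebi and Mirzadeh proved that an extended real valued increasing and radiant (IR) function on $S\cup(-S)$, which vanishes at the origin and takes both signs, is a supremum of certain elementary functions. We give a short, self-contained proof, based on the observation that each of these elementary functions is the least IR function whose hypograph contains three prescribed points. The proof uses no topology and does not require a negative value. It also yields the representations of non-negative and of non-positive IR functions, and shows exactly which functions on the whole of $X$ are suprema of the same elementary functions.

*2020 Mathematics Subject Classification.* Primary 26B25; Secondary 26A48, 52A01

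*Keywords.* Monotonic analysis, abstract convexity, increasing and radiant function, hypograph, support set

## 1. Introduction

Abstract convexity studies upper envelopes of a given family of elementary functions, on the model of the representation of lower semi-continuous convex functions by affine minorants (see [9, 11]). Suitable families are known for several classes of increasing functions. These include the positively homogeneous ones [2, 7] and the co-radiant ones [1]. For topical and sub-topical functions, simpler proofs were obtained in [6] by changing the elementary functions.

Increasing and radiant (IR) functions were studied by Sharikov [10] in connection with Hermite–Hadamard inequalities. Mohebi [5] established the abstract convexity of non-positive IR functions on an ordered topological vector space with positive cone $S$. Mohebi and Mirzadeh [8] treated the non-negative case and then combined the two. Their main result, [8, Theorem 7.1], represents the extended real valued IR functions on $S\cup(-S)$ which vanish at the origin and take both signs. Its proof relies on a list of properties of two coupling functions and on a product inequality for each of them, one of which is imported from [5]. These inequalities need different conventions for $0\times\infty$, and the one proved in [8] uses the closedness of $S$. The argument then distinguishes six cases. We know of no other proof.

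In this paper we prove that theorem with the same elementary functions and the same representing family. The point is that *each elementary function of [8] is the least IR function whose hypograph contains three prescribed points*. It therefore lies below an IR function $f$ as soon as the three points lie in the hypograph of $f$, and the theorem follows by letting the points vary. The coupling identities, the product inequalities, the topology and the six cases all become unnecessary.

The elementary functions, and the device of taking $y=x/c$, $\alpha=c$ to reach the height $c$ at $x$, come from [5, 8]. Least functions satisfying given constraints are a classical tool, as in McShane's extension of Lipschitz functions [4]. Closer to our setting are the formula for the least co-radiant majorant in [3, Section 3] and the exact minorants of topical functions in [12, Lemma 19]. Our contribution is the three-point description and the argument it permits. No result from these papers is used in the proofs.

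Section 2 fixes the notation. Section 3 contains the proof of the main theorem. In Section 4 the same method is applied to support sets and to functions on the whole space.

## 2. Preliminaries

Throughout, $X$ is a real vector space and $S\subseteq X$ is a convex cone with $S\cap(-S)=\{0\}$. We write $x\le y$ for $y-x\in S$. By a cone we mean a non-empty set stable under multiplication by positive scalars. Unless otherwise stated, $\sup\emptyset=-\infty$.

Let $C\subseteq X$ be a cone and $f:C\to[-\infty,+\infty]$. The hypograph of $f$ is
$$\operatorname{hyp}f:=\{(z,c)\in C\times\mathbb R: c\le f(z)\},$$
and we call $c$ the *height* of the point $(z,c)$. For a family $\Delta$ of functions on $C$, the function $f$ is *$\Delta$-convex* if it is the pointwise supremum of a subfamily of $\Delta$. Its *support set* is $\operatorname{supp}(f,\Delta):=\{l\in\Delta:l\le f\}$.

**Definition 2.1.** The function $f$ is *IR* if it is increasing and $f(\lambda x)\le\lambda f(x)$ for all $x\in C$ and $\lambda\in(0,1]$.

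**Remark 2.1** (cf. [8, Theorem 3.1(ii)]). The function $f$ is IR if and only if
$$t f(z)\le f(x)\qquad\text{whenever } x,z\in C,\ t\ge1,\ tz\le x. \tag{1}$$
Indeed, an IR function satisfies $tf(z)\le f(tz)\le f(x)$. For the converse, take first $t=1$, and then $z=\lambda x$, $t=1/\lambda$. Condition (1) passes to pointwise suprema, so a supremum of IR functions is IR.

We recall the elementary functions of [8]. For $x,y,y'\in X$ and real numbers $\alpha>0>\alpha'$, put
$$k_{(y,\alpha)}(x):=\sup\big(\{0\}\cup\{\lambda\ge\alpha:\lambda y\le x\}\big),\qquad u_{(y',\alpha')}(x):=\sup\{\lambda\le\alpha':\lambda y'\ge-x\},$$
$$T_{(y,y',\alpha,\alpha')}(x):=\begin{cases}k_{(y,\alpha)}(x),&x\in S,\\ u_{(y',\alpha')}(x),&x\notin S.\end{cases}$$
Let
$$H:=\{T_{(y,y',\alpha,\alpha')}: y\in S\setminus\{0\},\ y'\in X,\ \alpha>0>\alpha'\}.$$
Finally, let $X_0:=S\cup(-S)$, and let $H_0$ be the set of restrictions to $X_0$ of the members of $H$.

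## 3. Abstract convexity of extended real valued IR functions

For $P\subseteq X\times\mathbb R$, define
$$g_P(x):=\sup\{tc:(z,c)\in P,\ t\ge1,\ tz\le x\},\qquad x\in X.$$
This is the least IR function whose hypograph contains $P$, in the following sense.

**Proposition 3.1.** *Let $P\subseteq X\times\mathbb R$.*

(i) *The function $g_P$ is IR, and $P\subseteq\operatorname{hyp}g_P$.*

(ii) *If $f$ is IR on a cone $C$ and $P\subseteq\operatorname{hyp}f$, then $g_P\le f$ on $C$.*

*Proof.* (i) Let $s\ge1$ and $sx\le x'$. If $(z,c)\in P$, $t\ge1$ and $tz\le x$, then $stz\le x'$, so $stc\le g_P(x')$. Taking the supremum gives $sg_P(x)\le g_P(x')$, which is (1). The choice $t=1$ shows that $g_P(z)\ge c$ for $(z,c)\in P$.

(ii) For $x\in C$, each number $tc$ in the definition of $g_P(x)$ satisfies $tc\le tf(z)\le f(x)$, by (1). $\square$

The substitutions $\lambda=t\alpha$ and $\lambda=t\alpha'$ in the definitions of $k$ and $u$ give
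$$k_{(y,\alpha)}=\max\{0,\,g_{\{(\alpha y,\alpha)\}}\},\qquad u_{(y',\alpha')}=g_{\{(-\alpha'y',\alpha')\}}. \tag{2}$$

**Proposition 3.2.** *Let $y\in S$, $y'\in X$ and $\alpha>0>\alpha'$. Then $T_{(y,y',\alpha,\alpha')}=g_P$, where*
$$P=\{(0,0),\ (\alpha y,\alpha),\ (-\alpha'y',\alpha')\}. \tag{3}$$

*Proof.* By definition and (2),
$$g_P(x)=\max\{g_{\{(0,0)\}}(x),\ g_{\{(\alpha y,\alpha)\}}(x),\ u_{(y',\alpha')}(x)\}.$$
If $x\in S$, the first entry is $0$ and the third is negative, so the maximum is $k_{(y,\alpha)}(x)$. If $x\notin S$, no element of $S$ lies below $x$. The first two entries are then $-\infty$, and the maximum is $u_{(y',\alpha')}(x)$. $\square$

We can now prove the main theorem.

**Theorem 3.1** ([8, Theorem 7.1]). *Suppose that $f:X_0\to[-\infty,+\infty]$ satisfies $f(0)=0$ and takes a positive value. Then $f$ is IR if and only if it is $H_0$-convex. In that case $f$ is the supremum of the family*
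$$\Delta_0:=\{T_{(y,y',\alpha,\alpha')}|_{X_0}\in H_0:\ y'\in X_0,\ f(\alpha y)\ge\alpha,\ f(-\alpha'y')\ge\alpha'\}.$$

*Proof.* The members of $H_0$ are IR by Propositions 3.1(i) and 3.2, and hence so are their suprema.

Conversely, let $f$ be IR and let $h$ be the supremum of $\Delta_0$. Since $f\le f(0)=0$ on $-S$, the function $f$ can be positive only on $S\setminus\{0\}$. Proposition 3.2 therefore shows that $\Delta_0$ consists of the restrictions of the functions
$$g_{\{(0,0),\,p,\,q\}},\qquad p,q\in\operatorname{hyp}f,\quad p\text{ of positive height},\quad q\text{ of negative height}.$$
(The points $p=(z,c)$ and $q=(z',c')$ correspond to the parameters $(z/c,-z'/c',c,c')$.) As $(0,0)\in\operatorname{hyp}f$, Proposition 3.1(ii) gives $h\le f$.

Points of both kinds exist, because $f$ takes a positive value and $(0,-1)\in\operatorname{hyp}f$. So every $(x,c)\in\operatorname{hyp}f$ with $c\ne0$ occurs as $p$ or $q$ in some member of $\Delta_0$, and Proposition 3.1(i) gives $h(x)\ge c$. Thus, for every $x\in X_0$,
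$$h(x)\ge\sup\{c\in\mathbb R\setminus\{0\}:c\le f(x)\}=f(x).\qquad\square$$

**Remark 3.1.** Theorem 3.1 is the full statement of [8, Theorem 7.1]. There the conditions defining $\Delta_0$ are written with $\max\{f,0\}$ and $\min\{f,0\}$, which is equivalent because $\alpha>0>\alpha'$. The requirement $y'\in X_0$ is implicit in [8], since $f(-\alpha'y')$ must be defined.

The standing assumptions of [8, Section 7] are that $f(0)=0$ and that $f$ takes both a positive and a negative value. We have not used the negative value. The other two assumptions are necessary for $f$ to be the supremum of a non-empty subfamily of $H_0$, since each $T=T_{(y,y',\alpha,\alpha')}\in H$ satisfies $T(0)=0$ and $T(\alpha y)\ge\alpha>0$.

## 4. Support sets and IR functions on the whole space

The description of the support set follows at once from the two propositions.

**Corollary 4.1** ([8, Theorem 7.2]). *If $f:X\to[-\infty,+\infty]$ is IR and $f(0)=0$, then*
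$$\operatorname{supp}(f,H)=\{T_{(y,y',\alpha,\alpha')}\in H: f(\alpha y)\ge\alpha,\ f(-\alpha'y')\ge\alpha'\}.$$

*Proof.* By Proposition 3.1, $g_P\le f$ if and only if $P\subseteq\operatorname{hyp}f$. Apply this to the set (3). $\square$

One-point sets suffice to generate all IR functions. Part (ii) below is Mohebi's theorem [5] (see [8, Theorem 2.2]), and part (iii) is [8, Theorem 3.2].

**Theorem 4.1.** *Let $f:X\to[-\infty,+\infty]$.*

(i) *$f$ is IR if and only if it is a supremum of functions $g_{\{p\}}$ with $p\in X\times\mathbb R$. One can take all $p\in\operatorname{hyp}f$.*

(ii) *If $f\le0$, then $f$ is IR if and only if it is a supremum of functions $u_{(y',\alpha')}$. One can take all those with $f(-\alpha'y')\ge\alpha'$.*

(iii) *If $f\ge0$, then $f$ is IR if and only if it is a supremum of functions $k_{(y,\alpha)}$, the empty supremum being read as $0$. One can take all those with $f(\alpha y)\ge\alpha$.*

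*Proof.* All the suprema in question are IR, by Proposition 3.1(i), (2) and Remark 2.1. Now let $f$ be IR. For $p=(x,c)\in\operatorname{hyp}f$, Proposition 3.1 gives $g_{\{p\}}\le f$ and $g_{\{p\}}(x)\ge c$. This proves (i).

If $f\le0$, then $f(x)$ is the supremum of the negative reals $c\le f(x)$, so the points of negative height suffice. If $f\ge0$, then $f(x)$ is the supremum of $0$ and the positive reals $c\le f(x)$, so the zero function and the points of positive height suffice. By (2), these two statements are (ii) and (iii). $\square$

Finally, we explain the role of $X_0$ in Theorem 3.1. Let $\widehat H$ be the family of functions $g_P$ with $P$ as in (3), where now $y\in X\setminus(-S)$, $y'\in X$ and $\alpha>0>\alpha'$. By Proposition 3.2, $H\subseteq\widehat H$.

**Theorem 4.2.** *Let $f:X\to[-\infty,+\infty]$ be not identically $-\infty$.*

(i) *$f$ is $\widehat H$-convex if and only if $f$ is IR, $f(0)=0$ and $f$ takes a positive value.*

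(ii) *$f$ is $H$-convex if and only if these three conditions hold and $f\le0$ on $X\setminus S$.*

*Proof.* Each $g_P\in\widehat H$ is IR and is positive at $\alpha y$. It vanishes at $0$, because $t\alpha y\le0$ is impossible for $t\ge1$ and $y\notin-S$. Each member of $H$ is, in addition, negative on $X\setminus S$. Taking the supremum of a non-empty family proves necessity in both parts.

For sufficiency, consider the functions $g_{\{(0,0),p,q\}}$, where $p,q\in\operatorname{hyp}f$ have positive and negative height, respectively. As in the proof of Theorem 3.1, they lie below $f$, and every point of $\operatorname{hyp}f$ of non-zero height occurs as $p$ or $q$. So their supremum is $f$. If $p=(z,c)$, then $f(z)>0$, and hence $z\notin-S$. These functions therefore belong to $\widehat H$. Under the additional condition of (ii) we have $z\in S\setminus\{0\}$, and they belong to $H$. $\square$

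**Example 4.1.** Let $X=\mathbb R^2$, $S=\mathbb R^2_+$ and $f(x_1,x_2)=x_1$. This function is IR, vanishes at the origin and takes both signs. Since $f(1,-1)>0$ and $(1,-1)\notin S$, it is not $H$-convex, although it is $\widehat H$-convex. Thus $X_0$ cannot be replaced by $X$ in Theorem 3.1 unless the family of elementary functions is changed.

## References

[1] A.R. Doagooei, H. Mohebi, Monotonic analysis over ordered topological vector spaces: IV, J. Global Optim. 45 (2009) 355–369.

[2] J. Dutta, J.E. Martínez-Legaz, A.M. Rubinov, Monotonic analysis over cones: I, Optimization 53 (2004) 165–177.

[3] A. Jordán, J.E. Martínez-Legaz, Co-radiant set-valued mappings, arXiv:1902.10772.

[4] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[5] H. Mohebi, Abstract convexity of radiant functions with applications, J. Global Optim., DOI 10.1007/s10898-012-9888-1.

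[6] H. Mohebi, H. Barsam, Some results on abstract convexity of functions, Math. Slovaca 68 (2018) 1001–1008.

[7] H. Mohebi, A.R. Doagooei, Abstract convexity of extended real valued increasing and positively homogeneous functions, Dyn. Contin. Discrete Impuls. Syst. Ser. B 17 (2010) 659–674.

[8] H. Mohebi, S. Mirzadeh, Abstract convexity of extended real valued increasing and radiant functions, Filomat 26:5 (2012) 1005–1022.

[9] A.M. Rubinov, Abstract Convexity and Global Optimization, Kluwer Academic Publishers, Dordrecht, 2000.

[10] E.V. Sharikov, Hermite–Hadamard type inequalities for increasing radiant functions, J. Inequal. Pure Appl. Math. 4:2 (2003), Article 47.

[11] I. Singer, Abstract Convex Analysis, Wiley-Interscience, 1997.

[12] I. Singer, V. Nitica, Extended-valued topical and anti-topical functions on semimodules, arXiv:1212.6561.
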